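# Symmetry breaking versus polyhedral descriptions in the on/off model of the Continuous Energy-Constrained Scheduling Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nattaf, Horváth, Kis, Artigues and Lopez described the polytope of the on/off vectors of one task and separated over it in polynomial time. They proposed extending this description to all $n$ tasks after breaking the symmetries of the model. We prove lower bounds for every symmetry-breaking rule that keeps all orderings of the start and end times representable. If the convex hull of the retained assignments has a linear or semidefinite lift of size at most $2^{cn}$, then the rule retains at least $2^{cn}$ times as many assignments as necessary, each in at least $2^{cn}$ equivalent copies. Here $c>0$ is an absolute constant and $n$ is large. Both exponents are optimal up to the value of $c$. The proof embeds parity equations at random in the model and applies a recent theorem of Pelleriti and Pokutta. Independently of that theorem, we show that rules with less redundancy admit no polynomial-time separation unless NP = ZPP, and no linear description recognizable in NP unless the polynomial hierarchy collapses.

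*Keywords:* continuous scheduling, event-based formulations, symmetry breaking, extended formulations, polyhedral combinatorics

## 1. Introduction

Event-based models represent a schedule by a sorted list of dates and an assignment of the tasks to positions in that list. They are well suited to the continuous energy-constrained scheduling problem (CECSP), in which durations are not fixed in advance. In this problem, $n$ non-preemptive tasks share a resource of capacity $B$. Task $i$ runs during an interval $[st_i,et_i[\ \subseteq[r_i,d_i]$ at a rate $b_i(t)\in[b_i^{min},b_i^{max}]$, and must receive the energy $\int f_i(b_i(t))\,dt=W_i$.

The on/off model of the CECSP [11] has $2n$ events with dates $t_1\le\dots\le t_{2n}$. A binary variable $z_{ie}$ indicates that task $i$ runs between events $e$ and $e+1$. Nattaf *et al.* [12] give a minimal description of the convex hull of the vectors $z_i$ of one task, together with an $O(n^2)$ separation algorithm. Taking a product over the tasks describes the convex hull of all assignments.

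This set is highly redundant, since an event at which no task starts or ends can be moved anywhere in the list. The conclusion of [12] asks for symmetry-breaking inequalities and for a description of the polytope of the remaining assignments, for all tasks together. It does not specify which assignments should remain.

We therefore allow any subset that keeps all orderings of the start and end times representable, and call such a subset a *rule*. We show that every rule whose convex hull has a lift of subexponential size leaves exponential redundancy (Theorem 1). Under standard complexity assumptions, the same is true of every sequence of rules with efficient separation or a recognizable linear description (Theorem 2). Restrictions that discard orderings on the basis of the data of an instance, for example by sorting identical tasks, are outside our scope.

The on/off model originates in project scheduling [10], where Tesch [15] strengthens it and compares it with other event-based models. As noted in [12], the one-task polytope is closely related to the work of Gröflin and Liebling [7]. In other settings, symmetry breaking and small formulations are compatible, as Faenza and Kaibel [3] show for packing and partitioning orbitopes. On the negative side, Anders *et al.* [1] give complexity barriers to complete symmetry breaking for row and column permutations that do not depend on the chosen representatives. Those results concern Boolean predicates and not convex hulls.

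The closest polyhedral result we know is due to Tiwary *et al.* [16]. For certain makespan instances, they prove a bound of $2^{\Omega(n/\log n)}$ for every integral polytope of schedules that contains all the optimal ones. In their setting, the solutions that must be kept form a face, so additional solutions do not affect the argument. In ours, the assignments that must be kept lie in no proper face of the product polytope, and adding assignments can reduce the size of a lift from exponential to polynomial. Our main step is to control the additional assignments by choosing a face at random.

Exponential lower bounds derived from sparse parity systems appear in Göös *et al.* [6]. We need a bound that tolerates errors in a constant fraction of the equations, and we take it from the preprint of Pelleriti and Pokutta [13]. Our construction also uses two familiar devices: the ring of copies of a variable from the reduction to three-dimensional matching [5], and tasks that choose between two intervals, as in job interval selection [14].

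Section 2 defines rules and their redundancy and gives the upper bounds. Section 3 presents the random embedding, from which Section 4 derives the lower bounds.

## 2. On/off assignments and symmetry-breaking rules

### 2.1. Equivalent assignments

Let $\mathcal A=\{1,\dots,n\}$ and $\mathcal E=\{1,\dots,2n\}$. An *assignment* gives each task $i$ a start event $\alpha_i$ and an end event $\beta_i>\alpha_i$. We identify it with the matrix $z\in\{0,1\}^{n\times(2n-1)}$ defined by

$$z_{ie}=1\iff \alpha_i\le e<\beta_i .$$

The set $Z_n$ of assignments is the set of binary solutions of constraints (12)–(14) of [12].

An event is *idle* if no task starts or ends at it. An assignment is *strict* if it has no idle event, so that every event carries exactly one start or end. The set $S_n$ of strict assignments has $(2n)!/2^n$ elements.

A *date vector* is a vector $(st_i,et_i)_{i\in\mathcal A}$ with $st_i<et_i$ for all $i$. An assignment *encodes* it if there are $t_1\le\dots\le t_{2n}$ with $t_{\alpha_i}=st_i$ and $t_{\beta_i}=et_i$ for all $i$.

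Two assignments are *equivalent* if they coincide after the idle events are deleted and the others are renumbered in order. Equivalent assignments encode the same date vectors. A member of an equivalence class is determined by the positions of its idle events. Hence a class with $j$ idle events has $\binom{2n}{j}$ members.

**Example 1.** Let $n=2$, and let the second task start at the event where the first one ends. The vector $(\alpha_1,\beta_1,\alpha_2,\beta_2)$ can be $(1,2,2,3)$, $(1,2,2,4)$, $(1,3,3,4)$ or $(2,3,3,4)$. These four assignments form one class. In total, $Z_2$ has 36 assignments in 13 classes, and 6 of the assignments are strict.

### 2.2. Rules and redundancy

A *rule* is a set $T\subseteq Z_n$ such that every date vector is encoded by a member of $T$. We make no assumption on how $T$ is specified.

**Observation 1.** A set $T\subseteq Z_n$ is a rule if and only if $S_n\subseteq T$.

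*Proof.* Sorting the $2n$ dates, with ties broken arbitrarily, gives a strict assignment that encodes them. Conversely, a strict assignment is the only assignment encoding the date vector $(\alpha_i,\beta_i)_{i\in\mathcal A}$, whose $2n$ entries are distinct. □

The date vectors used in the converse can all be optimal for a single instance with pairwise different tasks. Take $[r_i,d_i]=[0,2n]$, $f_i(b)=b$, $W_i=i$, $b_i^{min}=1/(2n)$, $b_i^{max}=n$ and $B=n^2$. Constant rates are feasible for each of these date vectors, and the total consumption is always $\sum_iW_i$.

For $\rho\ge1$, we call a rule $T$ *$\rho$-redundant* if at least $\rho|S_n|$ members of $T$ lie in classes that each contain at least $\rho$ members of $T$. A $\rho$-redundant rule is also $\rho'$-redundant for $1\le\rho'\le\rho$.

This property expresses failure in two ways at once. A rule is not $\rho$-redundant if it keeps fewer than $\rho$ members of every class, or if $|T|<\rho|S_n|$. In particular, no rule is $4^n$-redundant.

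A *lift of size $q$* of a convex set $P$ is a set that maps onto $P$ under an affine map and is defined by linear equations together with either $q$ linear inequalities or one linear matrix inequality of order $q$. These are the *linear* and *semidefinite* lifts, respectively.

**Example 2.** Standard constructions give linear lifts for four natural rules.

- *No restriction.* Use variables $x_{i\alpha\beta}\ge0$ for $\alpha<\beta$, with $\sum_{\alpha,\beta}x_{i\alpha\beta}=1$ and $z_{ie}=\sum_{\alpha\le e<\beta}x_{i\alpha\beta}$. This is a lift of $\operatorname{conv}Z_n$ of size $O(n^3)$.
- *Distinct start events.* Add $\sum_{i,\beta}x_{i\alpha\beta}\le1$ for every $\alpha$. The system is that of a bipartite matching problem between tasks and start events, so it is integral. The size remains $O(n^3)$.
- *Idle events last.* This rule keeps exactly one member of each class. Consider the nodes $(e,s)$ with $0\le e\le2n$ and $s\in\{\text{waiting},\text{running},\text{finished}\}^n$. Put an arc from $(e-1,s)$ to $(e,s')$ if every task keeps its status or advances by one step, requiring $s'\ne s$ unless all tasks are finished. The members of the rule are the paths from $(0,\text{all waiting})$ to $(2n,\text{all finished})$, and $z$ is linear in the arc variables. The unit flow polytope is a lift of size at most $2n\,5^n$.
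- *Strict assignments.* Keep only the arcs on which exactly one task advances. This gives a lift of $\operatorname{conv}S_n$ of size at most $2n\,5^n$.

### 2.3. Shapes

To an assignment we associate the multigraph on $\mathcal E$ with edges $\{\alpha_i,\beta_i\}$, $i\in\mathcal A$. Its isolated vertices are the idle events.

A *shape* is the set of all assignments whose multigraph is isomorphic to a given one. Shapes are the orbits of $Z_n$ under permutations of the events and of the tasks, where each task starts at the earlier of its two events. Every shape is a union of equivalence classes. A shape is *small* if its multigraph is a forest whose components have at most six vertices.

For an integer $m\ge1$ and $\gamma>0$, we call a rule *$(m,\gamma)$-thin* if it contains less than a fraction $2^{-126m}$ of every small shape whose number $j$ of idle events satisfies $\gamma m<j\le18m$. Let

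$$K(\gamma)=\lceil 12960\cdot2^{128/\gamma}\rceil .$$

**Lemma 1.** *If $n\ge K(\gamma)m$, every rule $T\subseteq Z_n$ that is not $2^m$-redundant is $(m,\gamma)$-thin.*

*Proof.* Put $\theta=2^{-126m}$. Suppose that $|T\cap O|\ge\theta|O|$ for a small shape $O$ with $j$ idle events, where $\gamma m<j\le18m$. Let $G$ be its forest. Counting the copies of $G$ on $\mathcal E$, and then the labelings of their edges by tasks, gives

$$|O|=\frac{(2n)!\,n!}{|\operatorname{Aut}G|}.$$

The forest has $2n$ vertices and $n$ edges, hence $n$ components. The components have one edge on average, and $j$ of them have none. Therefore at most $j$ of them have two or more edges.

An automorphism permutes the $j$ isolated vertices, permutes the other $n-j$ components, and maps each of these onto its image. The last step can be done in two ways for a single edge and in at most $6!=720$ ways for a larger component. Thus $|\operatorname{Aut}G|\le j!\,(n-j)!\,2^n\,720^j$, and

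$$\frac{|O|}{|S_n|}\ \ge\ \binom nj720^{-j}\ \ge\ \Big(\frac{n}{720j}\Big)^j\ \ge\ 2^{128j/\gamma}\ \ge\ 2^{128m}.$$

Likewise, every class in $O$ has $\binom{2n}j\ge(2n/j)^j\ge2^{128m}$ members.

The classes in $O$ of which $T$ contains less than a fraction $\theta/2$ account for at most $\theta|O|/2$ members of $T$. The other classes therefore contain at least $\theta|O|/2\ge2^m|S_n|$ members of $T$ in total. Each of them contains at least $(\theta/2)2^{128m}\ge2^m$ members of $T$. Hence $T$ is $2^m$-redundant. □

## 3. Embedding parity equations in a rule

Let $L\ge2$. A binary matrix $M$ is *$L$-sparse* if each row has between one and three ones and each column has between one and $L$ ones. Throughout this section, $M$ is an $L$-sparse matrix with $m$ rows.

Products $My$ are taken modulo 2, and $\operatorname{dist}$ denotes the Hamming distance. For $\xi\in\{0,1\}^m$, the minimum number of violated equations in the system $My=\xi$ is

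$$\operatorname{opt}(\xi)=\min_y\operatorname{dist}(\xi,My).$$

### 3.1. Tasks and options

For each row $h$, introduce two further binary unknowns $u_h,w_h$ and the equation over the integers

$$\sum_{v:\,M_{hv}=1}y_v+u_h+w_h+w_h=3. \tag{1}$$

For every binary $y$, this equation has a unique binary solution $(u_h,w_h)$, and $(My)_h=1-u_h$.

Call the terms on the left of (1) *occurrences*. Row $h$ has $q_h\in\{4,5,6\}$ occurrences. Put $I=\sum_hq_h$. Arrange the occurrences of each unknown in a cycle, and let $o^+$ be the successor of $o$. If an unknown occurs only once, then $o^+=o$.

For every occurrence $o$ and every $a\in\{0,1\}$, create a *ring point* $R(o,a)$ and a *count point* $Q(o,a)$. We next create tasks, each with a list of *options*. An option is a pair of points.

- The *switch* of $o$ has two options, $\{R(o,a),Q(o,a)\}$ for $a=0,1$. When it takes option $a$, we say that it has *value* $a$.
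- The *link* of $o$ has a new private point, called its *anchor*. Its two options join the anchor to $R(o,1)$ or to $R(o^+,0)$.
- Row $h$ has $q_h$ *counters*, each with its own new anchor. Three of them may join their anchor to any point $Q(o,0)$ with $o$ in row $h$. The other $q_h-3$ may join their anchor to any point $Q(o,1)$ with $o$ in row $h$.

There are $p=3I$ tasks and $6I=2p$ points, where $12\le p\le18m$. The points fall into three *zones* of size $2I$: the set $V_*$ of anchors and, for $a=0,1$, the set $V_a$ of all points $R(o,a)$ and $Q(o,a)$.

A *state* $\sigma$ chooses one option for each task, so there are at most $6^p$ states. The chosen options form a graph $H_\sigma$ on the points. The *defect* $j(\sigma)$ is the number of isolated points of $H_\sigma$. The *output* $\operatorname{out}(\sigma)\in\{0,1\}^m$ has coordinate $h$ equal to 1 exactly when the switch of $u_h$ has value 0.

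**Lemma 2.**

*(a) Every $H_\sigma$ is a forest whose components have at most six vertices, and $j(\sigma)\le18m$.*

*(b) For every binary $y$, there is a state $\sigma_y$ with defect 0 and output $My$.*

*(c) For every state $\sigma$, there is a binary $y$ with $\operatorname{dist}(\operatorname{out}(\sigma),My)\le2L\,j(\sigma)$.*

*Proof.* (a) The anchors are leaves of $H_\sigma$. After they are deleted, only the switch edges remain, and these form a matching. A ring point is adjacent to at most one anchor, and a count point to at most three. Each component is therefore a tree with at most $2+1+3$ vertices. A forest with $2p$ vertices and $p$ edges has $p$ components, so $j(\sigma)\le p\le18m$.

(b) Extend $y$ to a solution of (1), and give each switch the value of its unknown. The switches cover exactly one of $R(o,1)$ and $R(o^+,0)$, and the link of $o$ takes the other. In row $h$, exactly three switches have value 1. This leaves three points $Q(o,0)$ and $q_h-3$ points $Q(o,1)$ uncovered, and the counters take one each.

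(c) Call a point *faulty* if its degree in $H_\sigma$ is not 1. The average degree is 1, so at most $j(\sigma)$ points have degree 2 or more. Hence at most $2j(\sigma)$ points are faulty.

Let $x_o$ be the value of the switch of $o$. By construction,

$$\deg R(o,1)+\deg R(o^+,0)=2+x_o-x_{o^+}, \tag{2}$$

$$\sum_{o\text{ in row }h}\deg Q(o,1)=q_h-3+\sum_{o\text{ in row }h}x_o. \tag{3}$$

Call an unknown *sound* if none of the ring points of its occurrences is faulty. By (2), all switches of a sound unknown have the same value. Give this value to the unknown, and give arbitrary values to the other unknowns. This defines $y$.

Suppose that all unknowns of row $h$ are sound and that none of its count points is faulty. Then (3) implies (1), and so $\operatorname{out}(\sigma)_h=(My)_h$. A faulty count point excludes one row from this argument, and a faulty ring point excludes at most $L$ rows. The bound follows. □

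### 3.2. Placing the construction on the events

Let $n\ge18m$. Add $n-p$ *padding tasks*, each with a single option consisting of two new points. There are now $n$ tasks and $2n$ points.

A *placement* $\pi$ consists of a bijection from the points to $\mathcal E$ and a bijection from the tasks to $\mathcal A$. Together with a state $\sigma$, it defines an assignment $z(\pi,\sigma)$ in which each task runs between the two events of its chosen option. By Lemma 2(a), this assignment has a small shape with $j(\sigma)$ idle events.

A placement is *ordered* if all of $V_*$ comes before all of $V_0$, and all of $V_0$ comes before all of $V_1$. The padding points may be anywhere.

**Lemma 3.** *From an ordered placement $\pi$, one can compute in polynomial time an affine function $\Phi$ with integer coefficients and a coordinate projection $\psi$ onto $\mathbb R^m$ such that:*

*(a) $\Phi\ge0$ on $Z_n$, with equality exactly at the assignments $z(\pi,\sigma)$;*

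*(b) $\psi(z(\pi,\sigma))=\operatorname{out}(\sigma)$ for every state $\sigma$.*

*Proof.* For any $g_i:\mathcal E\to\mathbb Z$, the quantity

$$g_i(\beta_i)-g_i(\alpha_i)=\sum_{e=1}^{2n-1}\big(g_i(e+1)-g_i(e)\big)z_{ie} \tag{4}$$

is linear in $z$. We choose $g_i$ so that (4) is maximized exactly at the options of task $i$.

If $i$ is a link, a counter or a padding task, all its options have the same start event. Set $g_i=-1$ at that event, $g_i=1$ at the possible end events, and $g_i=0$ elsewhere. The maximum is 2, and it is attained exactly at the options.

If $i$ is a switch, its options 0 and 1 occupy events $\{e_1,e_2\}$ and $\{e_3,e_4\}$ with $e_1<e_2<e_3<e_4$. Give these four events the values $-1,2,-2,1$, in that order, and set $g_i=0$ elsewhere. There are two cases.

- If $\beta_i=e_2$, then $g_i(\alpha_i)\ge-1$, with equality only for $\alpha_i=e_1$.
- If $\beta_i\ne e_2$, then $g_i(\beta_i)\le1$ and $g_i(\alpha_i)\ge-2$. Both are equalities only for $(\alpha_i,\beta_i)=(e_3,e_4)$.

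The maximum is thus 3, again attained exactly at the options.

Let $\Phi$ be the sum over all tasks of the difference between the maximum of (4) and its value. This gives (a).

For (b), let $i$ be the switch of $u_h$ and put $\psi(z)_h=z_{i,e_1}$. This entry is 1 under option 0 and is 0 under option 1. □

For $\xi\in\{0,1\}^m$, define the affine function

$$\Lambda_\xi(z)=\sum_{h:\,\xi_h=0}\psi(z)_h+\sum_{h:\,\xi_h=1}\big(1-\psi(z)_h\big)+m\,\Phi(z). \tag{5}$$

On $Z_n$, it equals $\operatorname{dist}(\xi,\psi(z))+m\Phi(z)$.

### 3.3. A random placement

For a fixed placement, a rule may contain the assignments of states with large defect, whose outputs need not be close to any $My$. The next result shows that a thin rule does so for few placements.

**Proposition 1.** *Let $\delta>0$ and $n\ge18m$.*

*(a) For every ordered placement $\pi$ and every binary $y$, the assignment $z^y=z(\pi,\sigma_y)$ is strict, and $\Lambda_\xi(z^y)=\operatorname{dist}(\xi,My)$ for all $\xi$.*

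*(b) If a rule $T\subseteq Z_n$ is $(m,\delta/(2L))$-thin, then with probability at least $0.9$ a uniformly random ordered placement satisfies*

$$\Lambda_\xi(z)\ge\operatorname{opt}(\xi)-\delta m\qquad\forall z\in\operatorname{conv}T,\ \forall\xi\in\{0,1\}^m. \tag{6}$$

*Proof.* Part (a) follows from Lemmas 2(b) and 3.

For (b), call a state *bad* if its defect exceeds $\delta m/(2L)$, and fix a bad state $\sigma$. First draw $\pi$ uniformly among all placements. The law of $z(\pi,\sigma)$ is invariant under permutations of the events and of the tasks, so it is uniform on one shape. This shape is small, and its number of idle events lies in $]\delta m/(2L),18m]$. Since $T$ is thin,

$$\Pr[z(\pi,\sigma)\in T]<2^{-126m}\le2^{-7p}.$$

The relative order of the $6I$ non-padding points is uniform. Therefore

$$\Pr[\pi\text{ is ordered}]=\frac{((2I)!)^3}{(6I)!}\ge3^{-6I}=9^{-p}.$$

Condition on $\pi$ being ordered and sum over the at most $6^p$ bad states. The probability that $z(\pi,\sigma)\in T$ for some bad state $\sigma$ is at most

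$$6^p\cdot9^p\cdot2^{-7p}=(27/64)^p<0.1 .$$

Consider an ordered placement for which this does not happen, and let $z\in T$. If $\Phi(z)\ne0$, then $\Phi(z)\ge1$, so $\Lambda_\xi(z)\ge m\ge\operatorname{opt}(\xi)$.

If $\Phi(z)=0$, then $z=z(\pi,\sigma)$ for a state that is not bad. By Lemma 2(c), its output is within distance $\delta m$ of some $My$. The triangle inequality gives $\Lambda_\xi(z)\ge\operatorname{opt}(\xi)-\delta m$.

Thus (6) holds on $T$. Since $\Lambda_\xi$ is affine, it holds on $\operatorname{conv}T$. □

## 4. Polyhedral results

### 4.1. Size of linear and semidefinite lifts

We use the following result, which is the case $\Delta=1/4$, $\eta=1/8$ of [13, Main Theorem 2].

**Theorem A** (Pelleriti and Pokutta)**.** *There are integers $L\ge2$ and $\ell_0$ and a constant $\kappa>0$ with the following property. For every $\ell\ge\ell_0$, there is a binary matrix $M$ with $m=L\ell$ rows, three ones per row and $L$ ones per column, and there is a vector $\xi_0$ with $\operatorname{opt}(\xi_0)>m/4$, such that the following holds.*

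*Let $X$ be defined by linear equations and either $q$ linear inequalities or a linear matrix inequality of order $q$. Suppose that there are points $x_y\in X$ and affine functions $F_{y'}$, indexed by the binary vectors $y$ and $y'$, such that*

$$F_{y'}(x_y)=\operatorname{dist}(\xi_0+My',My)\qquad\text{and}\qquad F_{y'}\ge m/8\ \text{ on }X$$

*for all $y,y'$, where the sum is taken modulo 2. Then $q\ge2^{\kappa m}$.*

Our main theorem applies to $\operatorname{conv}T$ and, more generally, to every convex relaxation of $S_n$ that is at least as tight. The relaxation may have fractional extreme points.

**Theorem 1.** *There are constants $c,C,n_0>0$ such that the following holds for every rule $T\subseteq Z_n$ and every convex set $P$ with $S_n\subseteq P\subseteq\operatorname{conv}T$.*

*(a) If $n\ge n_0$ and $P$ has a linear or semidefinite lift of size at most $2^{cn}$, then $T$ is $2^{cn}$-redundant.*

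*(b) Let $k$ be an integer with $1\le k\le n/C$. If $P$ has such a lift of size at most $2^k$, then $T$ contains at least a fraction $2^{-Ck}$ of some class whose number of idle events lies between $k$ and $Ck$.*

*Proof.* Take $L,\ell_0,\kappa$ from Theorem A, and put $\gamma=1/(16L)$. Fix an integer $D\ge\max\{\ell_0,16\}$ with $\kappa LD>1$. For an integer $k\ge1$, let $m=LDk$.

We claim that if $n\ge18m$ and $T$ is $(m,\gamma)$-thin, then every lift of $P$ has size greater than $2^k$.

Take $M$ and $\xi_0$ from Theorem A with $\ell=Dk$. By Proposition 1 with $\delta=1/8$, some ordered placement satisfies (6). Let $X$ be a lift of $P$ of size $q$, and let $\chi$ be the affine map from $X$ onto $P$. Each $z^y$ is strict, so it has a preimage $x_y\in X$. Put

$$F_{y'}=\Lambda_{\xi_0+My'}\circ\chi .$$

Proposition 1(a) gives $F_{y'}(x_y)=\operatorname{dist}(\xi_0+My',My)$. Moreover, $\operatorname{opt}(\xi_0+My')=\operatorname{opt}(\xi_0)>m/4$ and $\chi(X)\subseteq\operatorname{conv}T$. Hence (6) gives $F_{y'}\ge m/8$ on $X$. By Theorem A, $q\ge2^{\kappa m}>2^k$, which proves the claim.

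For (a), let $n_0=K(\gamma)LD$, $c=1/(2n_0)$ and $k=\lfloor n/n_0\rfloor$. Then $m\ge k\ge cn$ and $n\ge K(\gamma)m\ge18m$. By the claim, $T$ is not $(m,\gamma)$-thin. By Lemma 1, it is $2^m$-redundant, and hence $2^{cn}$-redundant.

For (b), let $C=126LD$, so that $n\ge Ck=126m$. By the claim, $T$ contains at least a fraction $2^{-126m}=2^{-Ck}$ of a shape with $j$ idle events, where $k\le\gamma m<j\le18m\le Ck$. This shape is a union of classes, so $T$ contains at least the same fraction of one of them. □

**Corollary 1.** *There is a constant $\varepsilon>0$ such that, for $n\ge n_0$, every linear or semidefinite lift of $\operatorname{conv}T$ has size greater than $2^{cn}$ whenever the rule $T$ satisfies one of the following conditions:*

1. *it contains fewer than $2^{cn}$ members of each class;*
2. *it has fewer than $2^{cn}|S_n|$ members;*
3. *none of its members has more than $\varepsilon n$ idle events.*

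*Proof.* Each of the first two conditions excludes $2^{cn}$-redundancy. The third implies the first for small $\varepsilon$, since $\binom{2n}j\le(6/\varepsilon)^{\varepsilon n}<2^{cn}$ for $j\le\varepsilon n$. □

In particular, every choice of one representative per class gives a polytope that requires lifts of exponential size.

Both exponents in Theorem 1(a) are optimal up to the value of $c$. No rule is $4^n$-redundant, and the last two rules of Example 2 keep at most one member per class while having lifts of size $2^{O(n)}$.

Part (b) shows that small lifts already leave redundancy among assignments with few idle events. With a lift of polynomial size, an inverse-polynomial fraction of some class of size $n^{\Theta(\log n)}$ is retained.

The bounds also hold if a rule on $2n$ events is written in start/end variables or in the variables $x_{i\alpha\beta}$, because $z$ is a linear function of these variables.

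### 4.2. Separation and linear descriptions

A lower bound on the size of lifts does not exclude an explicit exponential family of inequalities with efficient separation. We now address this possibility, without using Theorem A.

Following Karp and Papadimitriou [9], we say that a sequence of polytopes $P_n$ has an *NP description* if each $P_n$ is defined by a system of rational inequalities, each of encoding length polynomial in $n$, and membership of an inequality in the $n$th system has certificates checkable in time polynomial in $n$. The description in [12] is of this kind.

**Theorem 2.** *There is a constant $c'>0$ with the following property. Let $T_n\subseteq Z_n$ be rules such that $T_n$ is not $2^{c'n}$-redundant for any sufficiently large $n$.*

*(a) If linear optimization or separation over $\operatorname{conv}T_n$ can be done in polynomial time, then $\mathrm{NP}=\mathrm{ZPP}$.*

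*(b) If the polytopes $\operatorname{conv}T_n$ have an NP description, then $\mathrm{coNP}\subseteq\mathrm{AM}$, and the polynomial hierarchy collapses.*

*Proof.* Consider CNF formulas in which each clause has three distinct variables and each variable occurs in five clauses. For some $\varepsilon_0>0$, it is NP-hard to distinguish the satisfiable ones from those in which every truth assignment violates at least a fraction $\varepsilon_0$ of the clauses [4]. Call the latter formulas *far*.

Take such a formula with $\nu$ clauses. For each clause and each nonempty subset of its literals, write the equation stating that these literals sum to 1 modulo 2. This gives a system $My=\xi$ with $m=7\nu$ rows, where $M$ is 20-sparse.

A true clause violates exactly three of its seven equations, and a false clause violates all seven. Thus $\operatorname{opt}(\xi)=3\nu$ for a satisfiable formula, and $\operatorname{opt}(\xi)\ge(3+4\varepsilon_0)\nu$ for a far one.

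Put $\delta=2\varepsilon_0/7$, $\gamma=\delta/40$, $c'=1/K(\gamma)$ and $n=K(\gamma)m$. Formulas of bounded size can be decided directly, so we may assume that $T_n$ is not $2^m$-redundant. By Lemma 1, it is $(m,\gamma)$-thin.

Draw an ordered placement from a distribution within total variation distance $0.1$ of the uniform one. This can be done in polynomial time by choosing the events of the non-padding points and then choosing random bijections. Consider the statement

$$\Lambda_\xi(z)\ge3\nu+1\qquad\forall z\in\operatorname{conv}T_n. \tag{7}$$

If the formula is satisfiable, (7) is false for every ordered placement, by Proposition 1(a).

If the formula is far, Proposition 1(b) shows that, with probability at least $0.8$, we have $\Lambda_\xi\ge(3+2\varepsilon_0)\nu$ on $T_n$. Since $\Lambda_\xi$ takes integer values on $T_n$, statement (7) then holds.

(a) Polynomial-time separation implies polynomial-time optimization for 0/1 polytopes [8]. Either hypothesis therefore allows us to decide (7) in polynomial time. This gives $\mathrm{coNP}\subseteq\mathrm{RP}$. Since $\mathrm{RP}\subseteq\mathrm{NP}$, it follows that $\mathrm{NP}=\mathrm{coNP}=\mathrm{RP}=\mathrm{coRP}$, and so $\mathrm{NP}=\mathrm{ZPP}$.

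(b) We use the duality argument of [9]. If (7) holds, a basic optimal dual solution derives it from at most $n(2n-1)$ inequalities of the description, with multipliers of polynomial encoding length. These inequalities, their certificates and the multipliers form a proof of (7) that can be checked in polynomial time. If (7) is false, no such proof exists.

A verifier can thus draw the placement with public coins and ask a prover for this proof. Hence $\mathrm{coNP}\subseteq\mathrm{AM}$, which collapses the polynomial hierarchy [2]. □

## 5. Conclusion and further research

The one-task results of [12] combine a complete description with efficient separation. For all tasks together, and under the stated complexity assumptions, neither property is compatible with reducing the redundancy to $2^{o(n)}$ while keeping all orderings representable. The exponential lower bound on linear and semidefinite lifts needs no complexity assumption. These results concern convex hulls, and symmetry-breaking constraints with weaker relaxations may still help a solver.

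Our constants are very small, and we have not tried to optimize them. The distinct-starts rule of Example 2 has a polynomial-size lift and allows at most $n-1$ idle events, whereas Corollary 1 shows that every rule with such a lift allows more than $\varepsilon n$. It would be interesting to know whether a rule with a polynomial-size lift can limit the number of idle events to $(1-\Omega(1))n$.
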